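# The Cost of Gaussian Density Projection in Filtering for Optimization: The Exponent 2/3 on a Disc

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the filtering framework of Zhou, Fu, and Marcus, the cross-entropy method arises by repeatedly projecting the filtering distribution onto a parametric family, and system noise is offered as a remedy for premature convergence. We determine how far this remedy can go when a linear function is maximized over a disc. We assume exponential weights, constant observations, exact Gaussian projection, and isotropic Gaussian noise scheduled in advance. The noiseless, unprojected filter has error of order $1/k$. For the projected filter, no bounded schedule achieves error $O(k^{-2/3}\log^{-6}k)$ from a start off the axis of symmetry, once the initial spread and the schedule are scaled by a sufficiently small common factor. Conversely, a schedule with standard deviation of order $k^{-1}\log^4k$ gives error $O(k^{-2/3}\log^8k)$ from every initial Gaussian. The noise level needed for convergence from such starts is $1/k$, up to logarithmic factors.

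## I. Introduction

Model-based optimization methods maintain a distribution over the solution space and reweight it in favor of good solutions. Zhou, Fu, and Marcus [13] interpret the reweighting as Bayes' rule in a state-space model, and give conditions under which the filtering distribution concentrates on the optimum. Algorithms of the cross-entropy (CE) type result when this distribution is projected onto a parametric family at every iteration. The authors point out that the projection error accumulates, and they propose a nonzero system noise to counter premature convergence. They leave open how much noise is needed and how much of the filter's performance it can restore.

We answer both questions for a linear objective on a disc, with exponential weights, constant observations, and infinitely many samples. The only error is then the one made by projecting onto the Gaussian family. The main idea is that the noise must meet two conflicting demands. As the Gaussian slides along the curved boundary, it loses variance in the direction of travel, and the noise standard deviation $\sigma_k$ must be at least about $1/k$ to replace it. Near the optimum, the same noise keeps the mean at a distance of about $\sigma_k^{2/3}$ from the boundary.

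We prove three results. The first two concern a concentrated start off the axis of symmetry, with the noise scaled in proportion to the initial spread.

- If $\sigma_k=O(k^{-1}\log^{-8}k)$, the projected filter stays away from the optimum (Theorem 1).
- No bounded schedule, monotone or not, gives error $O(k^{-2/3}\log^{-6}k)$ (Theorem 2).
- If $\sigma_k$ decreases regularly to zero and $k\sigma_k/\log^3k\to\infty$, the error is $O(\sigma_k^{2/3}\log^5(1/\sigma_k))$ from every start (Theorem 3).

Thus the best exponent that a schedule can guarantee is $2/3$, whereas the unprojected filter attains $1$.

Several earlier works are related. Noise injection for CE was used by Szita and Lőrincz [12]. Premature convergence of Gaussian models under truncation selection is analyzed in [9]. There the variance shrinks even on an unconstrained slope, which does not happen with our weights. Step-size adaptation at a flat constraint is studied in [4], and a failure of affine scaling on a curved feasible set is given in [10]. On the positive side, Andrieu et al. [1] and Fazlyab et al. [8] analyze Bayes updates followed by Gaussian projection when the covariance is prescribed, and Chen et al. [3] treat unprojected filters with vanishing noise. In our setting the covariance is itself learned, and controlling it is the main task. The Lyapunov function in Section IV comes from the expectation-maximization (EM) argument [6], whose use for reward-weighted updates goes back to [5].

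## II. Projection Filtering for Optimization

Consider the problem

$$\max_{x\in\mathcal X}H(x),\qquad \mathcal X=\{x\in\mathbb R^2:|x|\le1\},\qquad H(x)=x_1. \tag{1}$$

Its solution is $e=(1,0)$, with value $H^*=1$. In the state-space model of [13], take system noise $U_k\sim N(0,\sigma_k^2I)$, observations $y_k=-1$, and observation density $\varphi(u)\propto\exp(u)$ on $[0,2]$. This density satisfies condition (C) of [13]. Infeasible points receive weight zero. With $g(x)=\exp(x_1)I\{x\in\mathcal X\}$, the filtering densities satisfy

$$b_k\propto g\cdot\big(b_{k-1}*N(0,\sigma_k^2I)\big),\qquad b_0=N(m_0,\Sigma_0). \tag{2}$$

If $\sigma_k\equiv0$, the density of $u=1-x_1$ under $b_k$ is proportional to $(1+o(1))\sqrt u\exp(-ku)$ as $u\to0$. Hence $H^*-\mathbb E_{b_k}[H(X)]\sim3/(2k)$.

Kullback–Leibler projection onto the Gaussian family matches the mean and covariance. The infinite-sample algorithm with density projection is therefore the following.

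*Algorithm 1:* Gaussian projection filter

- *Step 1: Initialization.* Choose $m_0$ and a positive definite $\Sigma_0$. Set $k=1$.
- *Step 2: Prediction.* Set $\Gamma_k=\Sigma_{k-1}+\sigma_k^2I$ and $f_k=N(m_{k-1},\Gamma_k)$.
- *Step 3: Updating.* Set $\pi_k\propto gf_k$.
- *Step 4: Projection.* Let $m_k,\Sigma_k$ be the mean and covariance of $\pi_k$. Increase $k$ and go to Step 2.

The *error* is $r_k=H^*-\mathbb E_{\pi_k}[H(X)]=1-e\cdot m_k$. Completing the square shows that $\pi_k$ is $N(\mu_k,\Gamma_k)$ conditioned on $\mathcal X$, where $\mu_k=m_{k-1}+\Gamma_ke$. Let $p_k$ be the mass of $N(\mu_k,\Gamma_k)$ outside $\mathcal X$, and define

$$\tilde p_k=p_k(1-\log p_k)^2,\qquad v_k=e^T\Sigma_ke,\qquad d_k=1-|m_k|^2,\qquad\delta_k=d_k-\operatorname{tr}\Sigma_k,$$

$$\Delta_k=\Sigma_k^{-1}-\Gamma_k^{-1},\qquad \ell_k=\operatorname{tr}(\Sigma_k\Delta_k).$$

We drop the index when only one step is involved. We write $A\lesssim B$ for $A\le CB$, using the semidefinite order for matrices. The constants in Lemmas 1–3 are absolute. The matrix $J$ is rotation by a right angle, and $e_2=Je=(0,1)$.

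*Lemma 1:* The mean and covariance of any log-concave density on $\mathcal X$ satisfy $0<\delta\le d\le7\delta$ and

$$(n^T\Sigma n)^{1/2}\le1-n\cdot m\quad\text{for all unit vectors }n. \tag{3}$$

In particular, $m^T\Sigma m\le d^2$, $\lambda_{\min}(\Sigma)\le d^2$, and the ellipse $\{m+\Sigma^{1/2}u:|u|\le1\}$ lies in $\mathcal X$.

*Proof:* The variable $1-n\cdot X$ is nonnegative, and it is log-concave because marginals preserve log-concavity [11]. Such a variable has increasing failure rate, so its standard deviation is at most its mean [2]. This is (3).

Next, $\delta=\mathbb E[1-|X|^2]>0$. Denote the density by $\pi$. The midpoint of two independent samples has density

$$4\int\pi(x)\pi(2z-x)dx\le4\pi(z)\int\sqrt{\pi(x)\pi(2z-x)}\,dx\le4\pi(z).$$

Integrating $1-|z|^2$ gives $(d+\delta)/2\le4\delta$. ■

The next two lemmas concern steps with $\sigma_k\le1$ for which $(m_{k-1},\Sigma_{k-1})$ are the moments of a log-concave density on $\mathcal X$. The latter is automatic for $k\ge2$.

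Let $f$ be the density of $N(\mu,\Gamma)$ divided by $1-p$, and let $\nu$ be $f$ times arc length on the unit circle. On the circle define

$$\psi(x)=x\cdot(x-m)=\tfrac12(d+|x-m|^2).$$

*Lemma 2:* At each such step,

$$1-p\gtrsim1,\qquad\Gamma\lesssim\Sigma\le\Gamma,\qquad(m-\mu)(m-\mu)^T\lesssim p(\Gamma-\Sigma), \tag{4}$$

$$\Gamma^{-1}(m-\mu)=-\int x\,d\nu,\qquad\int\psi\,d\nu=\ell, \tag{5}$$

$$p\lesssim\ell\lesssim\tilde p,\qquad\int d\nu\lesssim\frac{\tilde p}d,\qquad\Delta\lesssim\frac{\tilde p}d\Big(I+\frac{mm^T}d\Big). \tag{6}$$

*Proof:* By Lemma 1, $N(m_{k-1},\Sigma_{k-1})$ gives $\mathcal X$ mass at least $1-\exp(-1/2)$. From any point of $\mathcal X$, a noise step stays in $\mathcal X$ with probability bounded below. Moving the mean to $\mu$ multiplies the density on $\mathcal X$ by at least $\exp(-3)$. Thus $1-p\gtrsim1$. Under $\pi$, the one-dimensional marginals of $Z=\Gamma^{-1/2}(x-\mu)$ therefore have uniformly bounded densities, which gives $\Sigma\gtrsim\Gamma$.

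Let $G(u)$ be the mass of $\mathcal X$ under $N(u,\Gamma)$. Differentiation gives

$$\nabla\log G(\mu)=\Gamma^{-1}(m-\mu),\qquad-\nabla^2\log G(\mu)=\Gamma^{-1}(\Gamma-\Sigma)\Gamma^{-1}.$$

Let $\Phi$ be the standard normal distribution function. Ehrhard's inequality [7] says that $\Phi^{-1}$ of Gaussian measure is concave under Minkowski combinations of convex sets. Hence $h=\Phi^{-1}\circ G$ is concave. With $\chi=\Phi'(h)/\Phi(h)$, we have $h+\chi>0$ and

$$\nabla\log G=\chi\nabla h,\qquad-\nabla^2\log G\ge\chi(h+\chi)\nabla h\nabla h^T.$$

Since $h(\mu)$ is bounded below, $\chi/(h+\chi)\lesssim1-\Phi(h)=p$. This proves (4).

The identities (5) follow from the divergence theorem on $\mathcal X$, applied to constant vectors times $f$ and to $(x-m)f$. By (4), $|\Gamma^{-1/2}(m-\mu)|\lesssim1$. Applying the divergence theorem outside $\mathcal X$ to $(1+|Z|^2)(x-m)f$ therefore gives

$$\int(1+|Z|^2)\psi\,d\nu\lesssim\int_{\mathcal X^c}(1+|Z|^4)f\,dx\lesssim\tilde p.$$

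The last inequality holds because $|Z|^2/2$ is standard exponential under $N(\mu,\Gamma)$. Consequently $\ell\lesssim\tilde p$ and $\int(1+|Z|^2)d\nu\lesssim\tilde p/d$.

On the circle, $|\Gamma^{-1/2}(x-m)|\gtrsim1$ by Lemma 1 and (4). Hence $\int_1^\infty tf(m+t(x-m))dt\lesssim f(x)$. These rays parametrize $\mathcal X^c$ with Jacobian $t\psi(x)$, so $p\lesssim\int\psi\,d\nu=\ell$.

It remains to bound $\Delta$. Fix a vector $\xi$, and put $N^2=|\xi|^2+(\xi\cdot m)^2/d$ and $z(x)=\xi\cdot x$. With primes denoting derivatives along the circle,

$$z^2\le2N^2\psi,\qquad|z'|,|z''|\le N,\qquad\psi'^2\le2\psi\le4,\qquad|\psi''|\le1.$$

Decompose $\xi=(z'-z\psi'/\psi)Jx+(z/\psi)(x-m)$. Integration by parts along the circle yields

$$\frac{\partial_\xi^2G}{G}=\oint z\,\partial_\xi f=-\int\Big(zz'-\frac{z^2\psi'}\psi\Big)'d\nu+\oint\frac{z^2}\psi(x-m)\cdot\nabla f.$$

Both terms are $O(N^2\int(1+|Z|^2)d\nu)$. Also,

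$$(\partial_\xi G/G)^2=\Big(\int z\,d\nu\Big)^2\le2N^2\ell\int d\nu,$$

and $\ell\le2$. Thus $-\partial_\xi^2\log G\lesssim N^2\tilde p/d$. Finally, (4) implies $\Delta\lesssim\Gamma^{-1}(\Gamma-\Sigma)\Gamma^{-1}$. ■

The last bound in (6) says that, near the boundary, conditioning adds little precision in the tangential direction. We will also use the consequences $\Sigma\ge(1-\ell)\Gamma$ and $\delta_k\gtrsim\sigma_k$.

*Lemma 3:* For every unit vector $n$, with sums over $i<j\le k$,

$$\sum|n\cdot(m_j-\mu_j)|\lesssim\Big(\sum p_j\Big)^{1/2}\Big(n^T\Sigma_in+\sum\sigma_j^2\Big)^{1/2}. \tag{7}$$

Moreover,

$$(1-p_k)\delta_k\ge\delta_{k-1}-C\big(|m_{k-1}^T\Sigma_{k-1}e|+v_{k-1}d_{k-1}+\sigma_k^2\big). \tag{8}$$

If $v_k$ is below a suitable absolute constant, then

$$p_k\le\log(\delta_k/\delta_{k-1})+C\sqrt{v_k}. \tag{9}$$

*Proof:* Inequality (7) follows from (4) and Cauchy–Schwarz, since $\sum(\Gamma_j-\Sigma_j)\le\Sigma_i+\sum\sigma_j^2I$.

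The function $1-|x|^2$ is negative outside $\mathcal X$, so $(1-p_k)\delta_k\ge1-|\mu_k|^2-\operatorname{tr}\Gamma_k$. Expanding this and using $|\Sigma e|^2\le v\operatorname{tr}\Sigma\le vd$ gives (8).

If $\delta_k\ge3\delta_{k-1}$, then (9) is trivial. Otherwise $\sigma_k\lesssim\delta_{k-1}$. Since $|m^T\Sigma e|\le d\sqrt v$ and $v_{k-1}+\sigma_k^2\lesssim v_k$, the term subtracted in (8) is $O(\delta_{k-1}\sqrt{v_k})$. Taking logarithms gives (9). ■

*Lemma 4:* Suppose that, for all large $k$, we have $\sigma_k\le 1$ and the integers $1\le T_k\le k/2$ satisfy $T_k\lesssim T_{k-T_k}$ and $\sum_{k-T_k<j\le k}\sigma_j^2\lesssim1/T_k$. Then $v_k\lesssim1/T_k$.

*Proof:* Put $i=k-T_k$. For $i<j\le k$, (4) gives $v_k\le e^T\Gamma_je+C/T_k$. We also have $e^T\Gamma_je=e\cdot(\mu_j-m_{j-1})$ and $e\cdot(m_k-m_i)\le2$. Summing over $j$ and using (7) with $p_j\le1$, we obtain

$$T_kv_k\le C+C\sqrt{T_iv_i}.$$

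Boundedness follows by induction, starting from $v_k\le1$. ■

## III. A Lower Bound for All Noise Schedules

We first show that too little noise leaves the algorithm short of the optimum.

*Assumption 1:* The initial mean satisfies $|m_0|<1$ and $m_{0,2}>0$. Furthermore, $\Sigma_0=\varepsilon^2I$ and $\sigma_k=\varepsilon s_k$, where $\{s_k\}$ is a fixed bounded nonnegative sequence.

*Assumption 2:* $\sum_{k<j\le2k}s_j^2=O(k^{-1}\log^{-16}k)$.

After a change of scale, Assumption 1 describes one algorithm, with initial covariance $I$ and schedule $\{s_k\}$, applied to a disc of radius $1/\varepsilon$ on which the objective has range $[-1,1]$. The sign of $m_{0,2}$ is immaterial by symmetry. Assumption 2 holds, for example, when $s_k=O(k^{-1}\log^{-8}k)$.

*Theorem 1:* Under Assumptions 1 and 2, let $0<\eta<m_{0,2}$. For all sufficiently small $\varepsilon$ and all $k$,

$$m_{k,2}\ge m_{0,2}-\eta,\qquad\text{and hence}\qquad r_k\ge\tfrac12(m_{0,2}-\eta)^2.$$

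*Proof:* We follow the point at which the current direction of travel meets the circle, and show that it hardly advances.

(i) *The exit point.* Put $n_\alpha=(\sin\alpha,\cos\alpha)$ and

$$A(m,\alpha)=\alpha+\arccos(n_\alpha\cdot m).$$

The ray from $m$ in direction $(\cos\alpha,-\sin\alpha)$ leaves the disc at $n_{A(m,\alpha)}$. Differentiation gives $0\le\partial_\alpha A\le2$.

Write $m=|m|n_\vartheta$. On $|\alpha-\vartheta|\le\pi/2$, the function $A(m,\cdot)$ is convex and at least $\vartheta$, while $A(m,\vartheta)=\vartheta+\arcsin\sqrt d$. On that range, therefore,

$$A(m,\alpha+w(\vartheta-\alpha))\le A(m,\alpha)+2w\sqrt d,\qquad0\le w\le1. \tag{10}$$

Define

$$\alpha_j=\arctan(-\Sigma_{j,12}/v_j),\qquad\beta_j=\max(\alpha_j,0),\qquad A_j=A(m_j,\beta_j).$$

Adding noise moves the slope toward zero, so $-\Gamma_{j,12}/\Gamma_{j,11}\le\tan\beta_{j-1}$. Hence

$$n_\beta\cdot\mu_j\ge n_\beta\cdot m_{j-1}\qquad\text{for }\beta_{j-1}\le\beta<\pi/2. \tag{11}$$

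We have $A_j\ge\arccos m_{j,2}$, with equality at $j=0$. It thus suffices to prove that $A_j\le\bar A:=\arccos(m_{0,2}-\eta)$ for all $j$.

We choose a large $k_0$ first and a small $\varepsilon$ afterwards. The constants below depend on neither. For small $\varepsilon$, the initial moments are those of a uniform law on a disc inside $\mathcal X$, so Section II applies from the first step. For $j\le k_0$, letting $\varepsilon\to0$ gives $p_j\to0$, $m_j\to m_0$, $\Sigma_j/v_j\to I$, and $A_j\to A_0$.

Divide the later steps into windows $(k,2k]$, with $k=k_0,2k_0,4k_0,\ldots$. We consider only steps up to and including the first one with $A_j>\bar A$, if there is one. In a window put $L=\log^2k$ and $\theta=\log^{-4}k$. Since $\sum s_j^2<\infty$, all the $v_j$ are $O(\varepsilon^2)$, so (9) applies at every step. Lemma 4, (9), and Assumption 2 give

$$v_j\lesssim1/k,\qquad\sum_{j\le2k}p_j\lesssim\sqrt k,\qquad\sum_{k<j\le2k}\sigma_j^2\lesssim\theta^4/k. \tag{12}$$

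Call a step *active* if $p_j>k^{-2}$. We have $\tilde p_j\lesssim Lp_j$ at active steps and $\tilde p_j\lesssim k^{-3/2}$ at the others.

(ii) *The shape of the covariance.* Let

$$M=17/\cos^2\bar A,\qquad Q_j=\Sigma_{j,22}/\Sigma_{j,11}=(\Sigma_j^{-1})_{11}/(\Sigma_j^{-1})_{22}.$$

We claim that $Q_j\le2M$. Assume this for $j-1$. Then $\operatorname{tr}\Gamma_j\lesssim1/k$, so $|m_j-m_{j-1}|\lesssim k^{-1/2}$ and $m_{j,2}\ge\frac12\cos\bar A$. In particular, the vector $t=(1,-\tan\vartheta_j)$, which is orthogonal to $m_j$, is bounded.

Noise moves the ratio $Q$ toward one. Conditioning at an inactive step multiplies it by at most $(1-\ell_j)^{-1}\le1+Ck^{-3/2}$.

Suppose that the step is active and $Q_j>M$. Then

$$d\ge(m^T\Sigma m)^{1/2}\ge m_2\sqrt{\Sigma_{22}}-\sqrt{\Sigma_{11}}\gtrsim\sqrt{\operatorname{tr}\Sigma}.$$

By (6), $t^T\Delta t\lesssim L\ell/d\lesssim Lk^{-1/2}\operatorname{tr}\Delta$, which is at most $\frac14\operatorname{tr}\Delta$ for large $k_0$. Since $e=t+\tan\vartheta_j\,e_2$, it follows that

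$$\Delta_{11}\le(1+4\tan^2\vartheta_j)\Delta_{22}\le M\Delta_{22}.$$

As $\Sigma^{-1}=\Gamma^{-1}+\Delta$, we get $Q_j\le\max(M,Q_{j-1})$.

In all cases $\max(M,Q_j)$ grows by a factor of at most $1+Ck^{-3/2}$. The product of these factors over all windows is below $2$ for large $k_0$, proving the claim.

Let $\tau^2=1/(\Sigma^{-1})_{22}=\min_u\operatorname{Var}(X_2+uX_1)$. The minimum is attained at $u=\tan\alpha$. The claim and Lemma 1 give

$$\operatorname{tr}\Sigma\lesssim v,\qquad|\tan\alpha|\lesssim1,\qquad\operatorname{tr}\Sigma^{-1}\lesssim\tau^{-2},\qquad\tau^2\le\operatorname{Var}(X_2+\tan\vartheta\,X_1)\lesssim d^2.$$

At an active step, the Gaussian tail bound also gives $d\lesssim\sqrt{(\log k)/k}$.

(iii) *One step.* Put $w=\tau^2\Delta_{22}$. Then $0\le w\le\min(1,\ell)$, because $\Delta\le\Sigma^{-1}$ and $\Sigma\ge\tau^2e_2e_2^T$. Evaluating $e_2^T(\Gamma^{-1}+\Delta)t$ gives the identity

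$$\tan\alpha_j=(1-w)(-\Gamma_{12}/\Gamma_{11})+w\tan\vartheta_j+\tau^2e_2^T\Delta t.$$

The last term is at most $\tau^2(\Delta_{22}\,t^T\Delta t)^{1/2}$ in absolute value. At an inactive step this is $O(k^{-3/2})$ by (6).

At an active step, expand $X-m$ in the basis $t,e_2$ to obtain

$$p\lesssim\ell=\mathbb E[(X-m)^T\Delta(X-m)]\lesssim v\,t^T\Delta t+d^2\Delta_{22}.$$

There are two cases.

- If $v\,t^T\Delta t\le d^2\Delta_{22}$, then $t^T\Delta t\lesssim Lp/d\lesssim Ld\Delta_{22}$. The last term of the identity is $O(w\sqrt{Ld})=O(wk^{-1/5})$.
- Otherwise that term is at most $\tau^2\sqrt v\,t^T\Delta t/d\lesssim Lp\sqrt v$.

Set $w_j=w$ at active steps and $w_j=0$ at the others. We have shown that

$$\tan\alpha_j\le(1-w_j)\tan\beta_{j-1}+w_j(\tan\vartheta_j+Ck^{-1/5})+CLp_j\sqrt{v_j}+Ck^{-3/2}. \tag{13}$$

Consequently,

$$\beta_j\le\beta_{j-1}+\min(1,Cw_j)(\vartheta_j-\beta_{j-1})^++C(Lp_jk^{-1/5}+k^{-3/2}).$$

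By (10), it follows that $A_j-A(m_j,\beta_{j-1})\lesssim Lp_jk^{-1/5}+k^{-3/2}$.

To account for the motion of the mean, take $n=n_{\beta_{j-1}}$. The quantity $n\cdot m_{j-1}=\cos(A_{j-1}-\beta_{j-1})$ is positive. By (11), (4), and $\Gamma-\Sigma\le\ell\Gamma$, it exceeds $n\cdot m_j$ by at most $C\tilde p_j(n^T\Sigma_jn)^{1/2}$. Using (3), we obtain

$$A(m_j,\beta_{j-1})-A_{j-1}\lesssim\frac{\tilde p_j(n^T\Sigma_jn)^{1/2}}{(1-n\cdot m_j)^{1/2}}\lesssim\tilde p_jk^{-1/4}.$$

Therefore

$$A_j-A_{j-1}\lesssim Lp_jk^{-1/5}+k^{-3/2}. \tag{14}$$

We also need a bound over several steps. Suppose that $\beta_l\le\bar\beta<\pi/2$ for $i\le l\le j$ within a window. Then (7), (11), and (12) show that $n_{\bar\beta}\cdot m$ decreases by at most $Ck^{-1/4}$. Since $\arccos$ is Hölder continuous with exponent $1/2$,

$$A_j\le A(m_i,\bar\beta)+Ck^{-1/8}. \tag{15}$$

(iv) *One window.* Let $i_1$ be the first index at least $k$ with $\tau^2<\theta^4/k$. Let $i_2$ be the first index at least $i_1$ with $v<\theta^2/k$. Truncating both at the last step considered in the window divides it into three phases, which may be empty.

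In the first phase, the noise is small relative to the covariance. If the phase is nonempty, then $\det\Sigma_{i_1}\gtrsim\det\Sigma_{i_1-1}\gtrsim k^{-3}$. Summing over $k<j\le i_1$,

$$\sum p_j\lesssim\sum\ell_j\le\sum\log\frac{\det\Gamma_j}{\det\Sigma_j}\le\log\frac{\det\Sigma_k}{\det\Sigma_{i_1}}+\sum\sigma_j^2\operatorname{tr}\Sigma_{j-1}^{-1}\lesssim\log k.$$

By (14), $A$ advances by $O(k^{-1/5}\log^3k)$.

In the second phase, the Gaussian is too thin to turn. The variable $W=X_2+\tan\alpha_{i_1}X_1$ has variance $O(\theta^4/k)$ throughout, by (4) and (12). For $i_1<j\le i_2$, its covariance with $X_1$ is $v_j(\tan\alpha_{i_1}-\tan\alpha_j)$, and $v_j\gtrsim v_{j-1}\ge\theta^2/k$. Cauchy–Schwarz gives $\beta_j\le\beta_{i_1}+C\theta$. By (15), $A$ advances by $O(\theta)$.

In the third phase, the Gaussian is too small to move far. We have $\operatorname{tr}\Gamma_j\lesssim v_j\lesssim\theta^2/k$ throughout. By (7) and (12), the mean travels a distance $O(\theta^2)$, and $\sum Lp_j\sqrt{v_j}\lesssim L\theta$. If no step is active, (13) gives $\beta_j\le\beta_{i_2}+CL\theta$. If some step is active, then $d_{i_2}\lesssim\theta^2$, and iteration of (13) gives

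$$\beta_j\le\max(\beta_{i_2},\vartheta_{i_2})+CL\theta.$$

In either case, (10) and (15) bound the advance by $CL\theta$.

Thus $A$ advances by $O(\log^{-2}k)$ in each window, and by $O(1/\log k_0)$ in total. Choose $k_0$ so that this total is below $(\bar A-A_0)/2$. Then choose $\varepsilon$ so that $A_j<(A_0+\bar A)/2$ for $j\le k_0$. No $A_j$ can exceed $\bar A$. ■

A fast rate of convergence is possible only with little noise. Together with Theorem 1, this gives the lower bound.

*Theorem 2:* Under Assumption 1, for all sufficiently small $\varepsilon$,

$$\limsup_{k\to\infty}\;k^{2/3}(\log k)^6\,r_k=\infty.$$

*Proof:* If Assumption 2 holds, apply Theorem 1. Suppose that it fails, and take any $\varepsilon$ with $\sup_k\sigma_k\le1$.

Let $\gamma_k=k^{-b}\log^{-q}k$, with $0<b<1$ and $q\ge0$, and suppose that $r_k=O(\gamma_k)$. By (3), $\sqrt{v_k}\le r_k$. Summing (9) therefore gives $\sum_{j\le2k}p_j\lesssim k\gamma_k$, and (6) gives $\sum_{k<j\le2k}\ell_j\lesssim k\gamma_k\log^2k$. Since $e^T(\Gamma_j-\Sigma_j)e\lesssim\ell_jv_j$,

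$$\sum_{k<j\le2k}\sigma_j^2=v_{2k}-v_k+\sum_{k<j\le2k}e^T(\Gamma_j-\Sigma_j)e\lesssim k\gamma_k^3\log^2k. \tag{16}$$

For $b=2/3$ and $q=6$, this is Assumption 2, a contradiction. ■

## IV. A Matching Upper Bound

We now show that slightly more noise gives convergence from every initial Gaussian.

*Assumption 3:* The sequence $\{\sigma_k\}$ is nonincreasing, $\sigma_k\to0$, $\sigma_{2k}\gtrsim\sigma_k$, and $k\sigma_k/\log^3k\to\infty$.

In this section $k$ is large, $\sigma=\sigma_k$, and $L=\log^2(1/\sigma)\le\log^2k$. Constants may depend on the schedule and the initial Gaussian. For $k/8\le j\le k$, we have

$$\sigma_j\asymp\sigma,\qquad\delta_j\gtrsim\sigma,\qquad\tilde p_j\lesssim L(p_j+\sigma),\qquad v_j\lesssim\sigma.$$

The last bound is Lemma 4 with $T_j=\lceil1/\sigma_j\rceil$.

Put $B_j=I-m_jm_j^T$ and $\kappa_j=\operatorname{tr}(\Sigma_j^{-1}B_j)$, so that $\Sigma_j\ge B_j/\kappa_j$. The next lemma shows that the tangential variance is at least of order $\sigma/L$, although each step supplies only $\sigma^2$.

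*Lemma 5:* Under Assumption 3, $\kappa_j\lesssim L/\sigma$ for $k/4\le j\le k$.

*Proof:* Define $S\ge0$ by $S^2=\operatorname{tr}(\Sigma^{-1}B\Sigma^{-1})$. With $t=Jm$ we have $B=dI+tt^T$, so

$$\kappa=d\operatorname{tr}\Sigma^{-1}+t^T\Sigma^{-1}t,\qquad S^2=d\operatorname{tr}\Sigma^{-2}+|\Sigma^{-1}t|^2.$$

Since $dI\le B\le I$, we also have $\kappa^2/2\le S^2\le\kappa^2/d$.

We first claim that $|m^T\Sigma e|/d^2\lesssim S/\kappa$. If $t^T\Sigma^{-1}t\ge\kappa/2$, this follows from $m^T\Sigma m\le d^2$ and the planar identity

$$\frac{|\Sigma m|}{m^T\Sigma m}=\frac{|\Sigma^{-1}t|}{t^T\Sigma^{-1}t}.$$

Otherwise $d\operatorname{tr}\Sigma^{-1}\ge\kappa/2$, so $S/\kappa\gtrsim d^{-1/2}$. The claim then follows from $|m^T\Sigma e|\le d\sqrt v\le d^{3/2}$.

Because $\Sigma_{j-1}\gtrsim\sigma^2I$, there is a constant $c>0$ such that $\Gamma_j^{-1}\le\Sigma_{j-1}^{-1}-c\sigma^2\Sigma_{j-1}^{-2}$. Convexity of $m\mapsto m^T\Gamma_j^{-1}m$ gives

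$$\kappa_j\le\operatorname{tr}(\Gamma_j^{-1}B_{j-1})-2m_{j-1}^T\Gamma_j^{-1}(m_j-m_{j-1})+\operatorname{tr}(\Delta_jB_j).$$

Apply (5) and (6), noting that $B^{-1}=I+mm^T/d$. We obtain

$$\kappa_j\le\kappa_{j-1}-c\sigma^2S_{j-1}^2+C_1L(1+p_j/\delta_j).$$

For large $k$, the term subtracted in (8) is at most $\delta_{j-1}/2$. Taking reciprocals in (8) and using the claim gives

$$\frac{1+p_j}{\delta_j}\le\frac1{\delta_{j-1}}+C\frac{S_{j-1}}{\kappa_{j-1}}.$$

Hence $\Psi_j=\kappa_j+C_1L/\delta_j$ satisfies

$$\Psi_j\le\Psi_{j-1}-c\sigma^2S_{j-1}^2+CL\,S_{j-1}/\kappa_{j-1}.$$

Let $K$ be a large constant. If $\Psi_{j-1}\ge KL/\sigma$, then $\kappa_{j-1}\ge\Psi_{j-1}/2$ and the negative term dominates. In that case $\Psi_j\le\Psi_{j-1}-c'\sigma^2\Psi_{j-1}^2$, so $1/\Psi$ increases by at least $c'\sigma^2$. If instead $\Psi_{j-1}<KL/\sigma$, then $\Psi_j\le(K+1)L/\sigma$, because $S/\kappa\lesssim\sigma^{-1/2}$.

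Thus, within $O(1/\sigma)=o(k)$ steps after $k/8$, the sequence $\Psi_j$ falls below $(K+1)L/\sigma$, and it stays there up to step $k$. ■

Adding $\sigma^2I$ to a fitted covariance is the maximization step of an EM algorithm with penalty $\frac12\sigma^2\operatorname{tr}\Gamma^{-1}$. This suggests the definitions

$$a_j=\sigma_j^2\operatorname{tr}\Gamma_j^{-1},\qquad F_j=1-\log\int gf_j\,dx+\frac{a_j}2,\qquad\zeta_j=\Gamma_j^{-1}(m_j-m_{j-1}).$$

*Lemma 6:* Under Assumption 3, for all large $j$,

$$F_j-F_{j+1}\ge\tfrac12\zeta_j^T\Gamma_j\zeta_j,\qquad r_j\le F_j\le r_j+C(p_j+a_j+v_j), \tag{17}$$

$$r_j(2-r_j)\le2\kappa_j\,\zeta_j^T\Gamma_j\zeta_j+8\ell_j^2/d_j,\qquad2|\zeta_j|\ge r_j-\ell_j. \tag{18}$$

*Proof:* The densities $\pi_j$ and $f_{j+1}$ have the same mean, and their covariances differ by $\sigma_{j+1}^2I$. Since $\log(f_{j+1}/f_j)$ is quadratic, Jensen's inequality gives

$$\log\frac{\int gf_{j+1}}{\int gf_j}\ge\mathbb E_{\pi_j}\Big[\log\frac{f_{j+1}}{f_j}\Big]=D_{KL}(f_{j+1}\|f_j)-\frac{\sigma_{j+1}^2}2\operatorname{tr}(\Gamma_j^{-1}-\Gamma_{j+1}^{-1}).$$

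The first part of (17) follows from $\sigma_{j+1}\le\sigma_j$ and $D_{KL}(f_{j+1}\|f_j)\ge\frac12\zeta_j^T\Gamma_j\zeta_j$.

For the second part, note that $F_j=r_j+a_j/2+D_{KL}(\pi_j\|f_j)$. By (4),

$$D_{KL}(\pi_j\|f_j)=e\cdot(m_j-\mu_j)+\tfrac12e^T\Gamma_je-\log(1-p_j)\lesssim p_j+v_j.$$

By (5), $e=\zeta+\int x\,d\nu$. In the norm $|u|_B^2=u^TBu$, we have $|e|_B^2=r(2-r)$ and $|\zeta|_B^2\le\kappa\zeta^T\Gamma\zeta$. On the circle, $|x|_B^2\le2\psi\le4\psi^2/d$, so $\int|x|_Bd\nu\le2\ell/\sqrt d$. The triangle inequality gives the first part of (18).

Finally, $x\cdot(e-m)\le\psi(x)$ on the circle. Hence $\zeta\cdot(e-m)\ge r-\ell$, and $|e-m|\le2$ completes the proof. ■

*Theorem 3:* Under Assumption 3, for every $m_0$ and every positive definite $\Sigma_0$,

$$r_k=O\big(\sigma_k^{2/3}\log^5(1/\sigma_k)\big).$$

In particular, every nonincreasing schedule with $\sigma_k\asymp k^{-1}\log^4k$ gives $r_k=O(k^{-2/3}\log^8k)$.

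*Proof:* (i) *Typical steps.* Take an interval $(i,i+T]$ within $[k/4,k]$, with $T\ge1/\sigma$. Denote averages over it by bars. Summing the increments of $e\cdot m_j$ and using (7) and (17) gives the first inequality below. Summing (9) gives the second:

$$\bar v\lesssim F_i/T+\sigma\sqrt{\bar p},\qquad\bar p\lesssim\sigma\log(1/\sigma)+\sqrt{\bar v}.$$

Therefore

$$\bar p\lesssim\rho:=\sigma^{2/3}+\sqrt{F_i/T},\qquad\bar\ell\lesssim L\rho.$$

Next, $a_j\le\log(\det\Gamma_j/\det\Sigma_{j-1})$, while (4) gives $\log(\det\Gamma_j/\det\Sigma_j)\lesssim\ell_j$. Telescoping, with $\sigma^4\lesssim\det\Sigma_j\le1$, yields $\bar a\lesssim L\rho$. Also, $d_j^2\ge\lambda_{\min}(\Sigma_j)\gtrsim\lambda_{\min}(\Gamma_j)\ge\sigma_j^2/a_j$.

By Markov's inequality, at least half of the steps in the interval satisfy

$$p_j+\ell_j+a_j+v_j\lesssim L\rho,\qquad\lambda_{\min}(\Gamma_j)\gtrsim\frac{\sigma^2}{L\rho},\qquad\frac{\ell_j^2}{d_j}\lesssim\frac{(L\rho)^{5/2}}\sigma. \tag{19}$$

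Call these steps *good*.

(ii) *Escape from the minimizer.* By (17), $F_j$ is eventually nonincreasing. Suppose that $F_j\ge2$ for all large $j$. Apply (i) to $(k/4,k/2]$ and $(k/2,k]$, with $k$ divisible by four. In (19) we may use $\rho=\sigma^{2/3}+k^{-1/2}$ for both intervals, and then $L\rho\to0$.

A good step in the first interval gives $F_{k/2}\le2+CL\rho$. At each good step in the second, (17) gives $r_j\ge2-o(1)$, so $|\zeta_j|\ge1/2$ by (18). Such a step decreases $F$ by at least $c\sigma^2/(L\rho)$. Summing these decreases gives

$$k\sigma^2\lesssim L^2\rho^2\lesssim L^2(\sigma^{4/3}+1/k).$$

This contradicts $k\sigma/\log^3k\to\infty$. Hence there is an $\eta>0$ such that $r_j\le F_j\le2-\eta$ for all large $j$.

(iii) *Contraction.* Now take $T=\lceil1/\sigma\rceil$. Suppose that $F_i\ge K\sigma^{2/3}L^{5/2}$, where $K$ is a large constant. Then $L\rho=o(F_i)$ and

$$\frac{(L\rho)^{5/2}}\sigma\lesssim L^{5/2}\big(\sigma^{2/3}+\sigma^{1/4}F_i^{5/4}\big)\le\big(K^{-1}+o(1)\big)F_i.$$

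Either $F_{i+T}\le F_i/2$, or (17) shows that every good step has $r_j\ge F_i/4$. In the latter case, (18), (19), and Lemma 5 give $\zeta_j^T\Gamma_j\zeta_j\gtrsim\sigma F_i/L$ at every good step, provided that $K$ is large enough. In both cases,

$$F_{i+T+1}\le(1-c/L)F_i.$$

The interval $[k/2,k]$ contains at least a constant times $k\sigma$ consecutive blocks of length $T+1$, and $k\sigma/(L\log(1/\sigma))\to\infty$. Thus $F$ falls below $K\sigma^{2/3}L^{5/2}$ by step $k$. Since $F$ is nonincreasing and $r_k\le F_k$, the theorem follows. ■

*Remark 1:* Consider $\sigma_k=\varepsilon k^{-a}$. For $0<a<1$, Theorem 3 and (16) give $\limsup_k\log r_k/\log k=-2a/3$ from every start. For $a>1$, Theorem 1 shows that the algorithm does not converge to the optimum under Assumption 1 with small $\varepsilon$. Our results do not decide convergence at $a=1$, although Theorem 2 applies there.

*Remark 2:* In [13], model reference adaptive search is obtained from CE by importance weights that make each projection target $b_k$ itself. With our $\varphi$, no noise, and infinitely many samples, this correction reproduces the mean of (2), whose error is asymptotic to $3/(2k)$. By Theorem 2, scheduled isotropic noise cannot replace that correction.

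## V. Conclusion

For a linear objective on a disc, with exponential weights and constant observations, we determined what scheduled isotropic noise can achieve in the exact Gaussian projection filter. Up to logarithmic factors, noise of order $1/k$ is needed for convergence from concentrated off-axis starts, and the best rate that a schedule can guarantee is $k^{-2/3}$. The unprojected filter attains $k^{-1}$, so the accumulated projection error has a polynomial cost. Adaptive or anisotropic noise, quantile-based observations, and finite samples are not covered by this analysis.
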